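# Splitting Completes Deflation: Gradient Flow Decomposes Non-orthogonal Tensors at Exact Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least-squares loss for fitting a rank-$r$ symmetric fourth-order tensor with $m$ components. Ge, Ren, Wang and Zhou showed that a modified, over-parametrized gradient flow decomposes orthogonal tensors by deflation. They left the non-orthogonal case open, having observed that aligned components can split apart there. We prove that splitting removes the need for both the modifications and the over-parametrization. For an open class of incoherent non-orthogonal tensors, which includes random tensors in dimension $\mathrm{poly}(r)$, the loss has no spurious local minimum at any width $m\ge r$. Moreover, plain gradient flow recovers every component exactly from almost every initialization in the span of the tensor. Both statements are false for orthogonal tensors at $m=r$.

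## 1 Introduction

Tensor decomposition is a standard model for how gradient methods learn features. We are given
$$T^*=\sum_{i=1}^r a_i\,u_i^{\otimes4},\qquad a_i>0,\quad \|u_i\|=1,$$
and we train the columns $w_1,\dots,w_m$ of $W\in\mathbb R^{d\times m}$ jointly:
$$T=\sum_{j=1}^m w_j^{\otimes4},\qquad L(W)=\tfrac12\|T-T^*\|_F^2,\qquad \frac{\mathrm dW}{\mathrm dt}=-\nabla L(W).\tag{1}$$

For orthonormal $u_i$, Ge et al. (2021) proved that a variant of this flow fits the ground truth components from large to small, as deflation does. Their variant uses a two-homogeneous parametrization, $\mathrm{poly}(d)$ components, a small initialization, a regularizer and repeated re-initialization. Their proof relies on fitted components staying in place. In experiments on non-orthogonal tensors they found that this fails: two large components with the same direction can separate. They posed the non-orthogonal case as an open problem.

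We show that this instability makes the problem easier. A component wasted on an already fitted direction gets released, so no spare components are needed.

**Theorem 1 (informal).** *Suppose the inner products $\langle u_i,u_k\rangle$ are polynomially small and none is far smaller than the others. Then for every $m\ge r$, all local minima of $L$ are global. The flow (1) converges to an exact decomposition from almost every initialization in $\mathrm{span}(u_1,\dots,u_r)$.*

The width $m=r$ is the smallest possible, and the initialization can have any scale. The statement about local minima also holds for the two-homogeneous model of Ge et al. (2021). Some non-orthogonality is necessary: every orthogonal tensor of rank $r\ge2$ has a spurious local minimum at $m=r$ (Claim 1).

### 1.1 Our approach and technique

Because the theorem fails in the orthogonal limit, it does not follow from the orthogonal case by continuity. We instead classify all second-order critical points, for all widths at once. There are three steps.

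**Alignment.** We first show that at a second-order critical point, $T$ is close to a partial sum of the ground truth. The difficult configurations are clusters of nearly parallel components, which can be stable against moving any one member. We handle them with a Hessian test that moves one component while rescaling one coordinate of all components.

**Splitting.** Near a partial sum, the missing ground truth components act on the model through their small overlaps with the fitted ones. We compute the residual to leading order and show that it pulls apart any two components assigned to the same direction. So each fitted direction uses exactly one component, and all other components are zero.

**Subharmonicity.** The points that remain have positive semidefinite Hessians, so strict saddle theorems do not apply. We show that the residual there is a strictly subharmonic polynomial. The flow therefore cannot contract volume in the coordinates of the zero components, and it converges to such a point only from a null set.

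### 1.2 Related works

**Orthogonal targets.** Ren et al. (2025) analyzed unmodified SGD from small initialization with $\tilde O(r)$ neurons. Zhou et al. (2026) treated standard initialization at polynomial width. Yarotsky et al. (2026) identified the vanishing-initialization limit for diagonal asymmetric tensors, including at exact rank. These works describe the time course of learning, which we do not. All of them assume orthogonal targets.

**Non-orthogonal targets.** Wang et al. (2020) fit general order-$\ell$ tensors approximately, using a modified gradient descent and about $r^{2.5\ell}\log d$ components. They do not recover the ground truth components. They also construct spurious local minima when weights of both signs are allowed. Oko et al. (2024) learn nearly orthogonal features by layer-wise training.

**Optimization landscapes.** Benign landscapes are known for specially designed objectives (Ge et al., 2015, 2018). There are also landscape guarantees for objectives that seek one component at a time (Ge and Ma, 2017; Sanjabi et al., 2019; Kileel et al., 2021). For the joint least-squares loss, Arjevani et al. (2021) and Arjevani and Vinograd (2023) study symmetric families of critical points, including degenerate saddles with a zero component. We know of no earlier global guarantee for the loss (1) at exact rank with non-orthogonal components and general $r$.

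**Splitting and harmonicity.** The second-order test for splitting a duplicated unit goes back to Fukumizu and Amari (2000). It was used by Wu et al. (2019) and Safran et al. (2021), and Claim 2 below is an instance of it. Panigrahy et al. (2018) used Laplacians, in the manner of Earnshaw's theorem, to exclude local minima for specially chosen activations. In our setting subharmonicity comes from the fit itself.

### 1.3 Outline

Section 2 sets up the problem and Section 3 explains the role of non-orthogonality. Section 4 states the main theorem and its key lemmas, and Section 5 discusses limitations. The appendices contain the remaining proofs.

## 2 Preliminaries

**Notations.** All norms of vectors and tensors are Euclidean (Frobenius). Juxtaposition denotes the symmetrized tensor product, so $y^4=y^{\otimes4}$, and $y^3z$ is the symmetrization of $y^{\otimes3}\otimes z$. For a symmetric tensor $A$, the expression $A(v_1,\dots,v_k)$ contracts $k$ indices. Thus, if $A$ has order four, $A(v^4)$ is a number, $A(v^3)$ is a vector and $A(v,v)$ is a matrix. For symmetric third-order tensors $C,C'$ and vectors $p,p'$,
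$$4\langle Cp,C'p'\rangle=\langle C,C'\rangle\langle p,p'\rangle+3\langle C(p'),C'(p)\rangle.\tag{2}$$

**Problem setup.** Let $r\ge2$ and normalize $\sum_ia_i=1$. Put
$$\kappa=1/\min_i a_i\ \ge r,\qquad \varepsilon_{ik}=\langle u_i,u_k\rangle,\qquad S=\mathrm{span}(u_1,\dots,u_r),\qquad R=T^*-T.$$

**Assumption 1.** There is $0<\varepsilon\le\kappa^{-C_0}$ such that $\varepsilon^{6/5}\le|\varepsilon_{ik}|\le\varepsilon$ for all $i\ne k$. Here $C_0$ is a sufficiently large universal constant.

We write $X\lesssim Y$ if $X\le\kappa^CY$ for a universal $C$ that does not depend on $C_0$, and $O(Y)$ for a term of norm $\lesssim Y$. These bounds never depend on $m$ or $d$. For any universal $\alpha>0$, taking $C_0$ large makes a quantity $\lesssim\varepsilon^{\alpha}$ smaller than any fixed power of $1/\kappa$.

A *second-order critical point* has zero gradient and positive semidefinite Hessian.

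**Lemma 1.** *Let $W$ be a critical point. Write its nonzero columns in any way as $w_j=\pm c_j^{1/4}y_j$ with $c_j>0$. Then $R(y_j^3)=0$, $y_j\in S$ and $\|T\|\le1$. The second derivative of $L$ along $y_j\mapsto y_j+tz_j$ is $4Q(z)$, where*
$$Q(z)=4\Big\|\sum_jc_j\,y_j^3z_j\Big\|^2-3\sum_jc_jR(y_j,y_j,z_j,z_j).\tag{3}$$

*Proof.* Differentiation gives $\nabla_{w_j}L=-4R(w_j^3)$ and (3). Hence $\langle R,T\rangle=0$, so $\|T\|\le\|T^*\|\le1$. For $\xi\perp S$ we have $R(\xi)=-T(\xi)$, and so
$$\|T(\xi)\|^2=-\sum_jc_j\langle y_j,\xi\rangle R(y_j^3,\xi)=0.$$
Therefore $\sum_jc_j\langle y_j,\xi\rangle^4=T(\xi^4)=0$. ∎

## 3 Deflation and splitting

On an orthogonal tensor, two components that fit the same direction can stay there forever.

**Claim 1.** *If the $u_i$ are orthonormal and $m=r$, then $L$ has a spurious local minimum. The flow (1) fails to reach zero loss on a nonempty open set of initializations.*

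*Proof.* Let $a_1\ge\dots\ge a_r$. Let $W^\circ$ have two columns $(a_1/2)^{1/4}u_1$ and one column $a_i^{1/4}u_i$ for each $1<i<r$. Write $u_{i(j)}$ for the direction of its $j$-th column. For any $W$, put $E=T-\sum_{i<r}a_iu_i^4$. Then
$$L(W)-\tfrac12a_r^2=\tfrac12\|E\|^2-a_r\sum_j\langle w_j,u_r\rangle^4,$$
$$\tfrac12\|E\|^2\ge3\sum_{i<r}E(u_i,u_i,u_r,u_r)^2\ge3\sum_j\langle w_j,u_{i(j)}\rangle^4\langle w_j,u_r\rangle^4.$$
Near $W^\circ$ we have $3\langle w_j,u_{i(j)}\rangle^4>a_r$, so $L(W)\ge a_r^2/2=L(W^\circ)$. Local minima of analytic functions are Lyapunov stable for the gradient flow (Absil and Kurdyka, 2006), which gives the open set. ∎

Any overlap with a missing direction destabilizes such a pair.

**Claim 2.** *Let the $u_i$ be arbitrary. Suppose a critical point $W$ has two nonzero columns parallel to $y$, and some $u_l$ outside the column span of $W$ has $\langle u_l,y\rangle\ne0$. Then the Hessian at $W$ has a negative eigenvalue.*

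*Proof.* Choose $z$ orthogonal to all columns with $\langle u_l,z\rangle\ne0$. Then $R(y,y,z,z)=T^*(y,y,z,z)>0$. For the two columns take $y_j=y_k=y$, $z_j=z/c_j$ and $z_k=-z/c_k$. The first term of (3) vanishes, so $Q<0$. ∎

This is a mechanism for the splitting seen by Ge et al. (2021), but it covers only exactly parallel components. A global theorem must also exclude pairs that separate slightly and then stop, light components far from every $u_i$, and configurations unrelated to the ground truth.

## 4 Main theorem and proof sketch

**Theorem 1.** *Let Assumption 1 hold and let $m\ge r$.*

1. *Every local minimum of $L$ on $\mathbb R^{d\times m}$ satisfies $T=T^*$.*
2. *For Lebesgue-almost every $W(0)\in S^m$, the flow (1) converges to a point with $T=T^*$.*
3. *Whenever $T=T^*$, each column is a multiple of some $u_i$. If $m=r$, the columns are $\pm a_i^{1/4}u_i$ in some order.*

If $r=d$, then $S^m$ is the whole parameter space. If $r<d$, initializing in $S$ requires no knowledge of the components. Contracting two indices of $T^*$ gives the matrix $A=\sum_ia_iu_iu_i^\top$, whose range is $S$. One can take $w_j(0)=Ag_j$ with independent Gaussian vectors $g_j$.

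The map $w\mapsto w/\|w\|^{1/2}$, extended by $0\mapsto0$, is a homeomorphism. So part 1 also holds for the model $T=\sum_jw_j^{\otimes4}/\|w_j\|^2$ of Ge et al. (2021).

**Corollary 1.** *There is a universal $C$ with the following property. If $d\ge\kappa^C$ and the $u_i$ are independent and uniform on the unit sphere, then with probability at least $1-r^2d^{-1/25}$ the conclusions of Theorem 1 hold for all $m\ge r$.*

*Proof.* Take $\varepsilon=d^{-9/20}$. Concentration on the sphere gives $\Pr(|\varepsilon_{ik}|>\varepsilon)\le2\exp(-d^{1/10}/2)$, which is at most $d^{-1/25}$ for large $d$. The density of $\varepsilon_{ik}$ is at most $\sqrt d/2$, so $\Pr(|\varepsilon_{ik}|<\varepsilon^{6/5})\le d^{-1/25}$. Now take a union bound over pairs. ∎

For equal weights $\kappa=r$, so dimension $\mathrm{poly}(r)$ suffices.

### 4.1 Structure of second-order critical points

By Lemma 1, critical points lie in $S^m$, and the flow preserves $S^m$. **From now on we restrict $L$ to $S^m$ and identify $S$ with $\mathbb R^r$.** For $F\subseteq[r]$, write $T_F^*=\sum_{i\in F}a_iu_i^4$.

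**Proposition 1.** *Let Assumption 1 hold, let $m\ge1$ be arbitrary, and let $W$ be a second-order critical point with $T\ne T^*$. Then there is a proper subset $F\subset[r]$ such that:*

*(a) $W$ has exactly $|F|$ nonzero columns, namely $\pm a_i^{1/4}u_i+O(\varepsilon^3)$ for $i\in F$;*

*(b) the Hessian of $L$ with respect to these columns is positive definite;*

*(c) $\operatorname{tr}R(w,w)>0$ for every nonzero $w\in S$.*

We call such a point a *partial fit*. Part (c) says that the polynomial $R(w^4)$ has positive Laplacian away from the origin.

### 4.2 Analysis of alignment and splitting

The global part of Proposition 1 is the following lemma.

**Lemma 2 (Alignment).** *There is a universal $\alpha>0$ such that every second-order critical point satisfies $\|T-T_F^*\|\lesssim\varepsilon^{\alpha}$ for some $F\subseteq[r]$.*

For its proof we pass to a nearby orthonormal basis and measure the off-diagonal mass of $T$ by a quantity $N$. Each pair of a component and an axis yields one scalar inequality. Summing them gives $N\le(1-r^{-2})N$ up to a small error (Appendix A).

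We then group the components by their dominant direction in $F$. Two components of one group feel a splitting curvature $\gtrsim\min_{i\ne l}|\varepsilon_{il}|^3\ge\varepsilon^{18/5}$. The curvature that holds them together is controlled by the spread of the group, which we show is $\lesssim\varepsilon^{15/4}$. So each group has a single member (Appendix B).

### 4.3 Analysis of the flow near a partial fit

**Lemma 3 (Escape).** *The initializations from which (1) converges to a given partial fit form a null set, provided $m\ge r$.*

A small column follows $\dot w=4R(w^3)$, the tensor power dynamics of the residual. By Proposition 1(c), this vector field has nonnegative divergence. By Proposition 1(b), the feedback through the fitted columns is of higher order. Appendix C proves Lemma 3 and then Theorem 1.

## 5 Conclusion

For the tensors of Assumption 1, the joint least-squares loss is benign at every width at which an exact fit exists. Gradient flow finds the decomposition without regularization or re-initialization.

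The result has several limitations. It gives no bound on the convergence time, and the constant $C_0$ is not explicit. The convergence statement concerns the parametrization (1) and initializations in $S$. For the two-homogeneous model, and outside $S$, we prove only the statement about local minima. Claim 1 shows that the lower bound in Assumption 1 cannot simply be dropped, but we do not know whether $\varepsilon_{ik}\ne0$ is enough. Strongly correlated and overcomplete components remain open.

## References

- P.-A. Absil, K. Kurdyka (2006). On the stable equilibrium points of gradient systems. *Systems & Control Letters*.
- Y. Arjevani, J. Bruna, M. Field, J. Kileel, M. Trager, F. Williams (2021). Symmetry breaking in symmetric tensor decomposition. arXiv:2103.06234.
- Y. Arjevani, G. Vinograd (2023). Symmetry & critical points for symmetric tensor decomposition problems. arXiv:2306.07886.
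- J. Bochnak, M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
- K. Fukumizu, S. Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*.
- R. Ge, F. Huang, C. Jin, Y. Yuan (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.
- R. Ge, J. D. Lee, T. Ma (2018). Learning one-hidden-layer neural networks with landscape design. *ICLR*.
- R. Ge, T. Ma (2017). On the optimization landscape of tensor decompositions. arXiv:1706.05598.
- R. Ge, Y. Ren, X. Wang, M. Zhou (2021). Understanding deflation process in over-parametrized tensor decomposition. arXiv:2106.06573.
- J. Kileel, T. Klock, J. M. Pereira (2021). Landscape analysis of an improved power method for tensor decomposition. arXiv:2110.15821.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming*.
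- S. Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- K. Oko, Y. Song, T. Suzuki, D. Wu (2024). Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. *COLT*.
- R. Panigrahy, A. Rahimi, S. Sachdeva, Q. Zhang (2018). Convergence results for neural networks via electrodynamics. *ITCS*.
- Y. Ren, E. Nichani, D. Wu, J. D. Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
- I. Safran, G. Yehudai, O. Shamir (2021). The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*.
- M. Sanjabi, S. Baharlouei, M. Razaviyayn, J. D. Lee (2019). When does non-orthogonal tensor decomposition have no spurious local minima? arXiv:1911.09815.
- X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge (2020). Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356.
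- L. Wu, D. Wang, Q. Liu (2019). Splitting steepest descent for growing neural architectures. *NeurIPS*.
- D. Yarotsky, E. Golikov, Y. Gusev (2026). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
- M. Zhou, W. Xu, S. S. Du, M. Fazel (2026). Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry. arXiv:2609.10879.

## A Proof of Lemma 2

### A.1 A scalar inequality

In the application, the variables below describe one component and one axis.

**Lemma 4.** *Let $a,b,\tau,\sigma,x,s\in[0,1]$ and $\mu,\omega\in[-1,1]$, with $x^2+s^2=1$. Put $q=x^2$, $h=s^2$ and $g=(a-\tau)q-2xs\mu-h\sigma$. Assume*
$$(a-\tau)x^3=3x^2s\mu+3xs^2\sigma-s^3\omega,\tag{H1}$$
$$\tau\le a,\qquad\begin{pmatrix}\tau&\mu\\ \mu&\sigma\end{pmatrix}\succeq bq\begin{pmatrix}q&xs\\ xs&h\end{pmatrix},\tag{H2}$$
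$$3bg\le b^2h,\tag{H3}$$
$$3bqg\,(a^2-abq)+\tfrac32b^2q^2\sigma^2\le a^2b^2qh^2\big(\tfrac32+\tfrac h2-h^2\big).\tag{H4}$$
*Then, with $\Psi=\max_{0\le t\le1}(2t\,bxs\,\omega-t^2b\sigma)\ge0$,*
$$3bqg\le b^2(q-2q^2+q^4)+4bqh\sigma+2\Psi.\tag{4}$$

*Proof.* The cases $b=0$ and $h=0$ follow from (H3). By (H2), $\sigma\ge bqh$. Also $q-2q^2+q^4=qh(1-q-q^2)$. So the right side of (4) is at least $b^2qh\,(1+q(3-5q))$, and (H3) settles the case $q\le3/5$.

Now let $b>0$ and $0<h<2/5$. Note that $a\ge bq^2>0$. Set
$$z=\frac{3g}{bh}\le1,\qquad\nu=\frac{\sigma}{bqh}\ge1,\qquad p=\frac{\omega}{bxs},\qquad\beta=\frac ba,\qquad\psi=\max_{0\le t\le1}(2tp-t^2\nu).$$
After division by $b^2qh$, the claim (4) reads
$$z+1-3h+h^2\le4qh\nu+2\psi.\tag{5}$$
From (H1) we get
$$g=xs\mu+2h\sigma-bh^2p,\qquad 3g=(a-\tau)q+3h\sigma-2bh^2p.$$
Hence
$$xs\mu=bh\big(\tfrac z3-2qh\nu+hp\big),\qquad z\ge h(3q\nu-2p).\tag{6}$$

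**Step 1: we may assume $p\le q\nu$.** Otherwise $t=q$ gives $\psi\ge q^2$. The right side of (5) is then at least $4qh+2q^2=2-2h^2$, which is at least $2-3h+h^2$. So (5) holds.

**Step 2: $z\le\zeta h\nu$, where $\zeta=\frac32(1+h)$.** The determinant condition in (H2), with $\tau\le a$, gives
$$(a-bq^2)(\sigma-bqh)\ge(\mu-bqxs)^2\ge b^2q^3h-2bq\,xs\mu.$$
By (6) and Step 1, $xs\mu\le bh(z/3-qh\nu)$. Substituting and dividing by $abqh$ gives
$$\nu\big(1-\beta q(1+h)\big)\ge1-\tfrac23\beta z.\tag{7}$$
Dividing (H4) by $a^2b^2qh$ and using $\nu\ge1$ gives
$$z(1-\beta q)\le h\big(\tfrac32+\tfrac h2-h^2-\tfrac32\beta^2q^3\big).\tag{8}$$

Suppose $z>\zeta h\nu$, so that $g>0$. Testing (H2) on the vector $(x,s)$ gives $aq-g\ge bq$, so $\beta\le1$. Both sides of (7) are therefore positive. Multiplying (7) by $z/\nu>\zeta h$ gives
$$z(1-\beta q)\ge\zeta h-(1+h)h\beta z+qh\beta z\ge\zeta h-2\beta h^2.$$
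Together with (8), this implies
$$h+h^2\le2\beta h-\tfrac32\beta^2q^3\le\frac{2h^2}{3q^3}.$$
That is, $3q^2(1-h^2)\le2h$. For $h<2/5$ the left side exceeds $0.9$ and the right side is below $0.8$, a contradiction.

**Step 3: conclusion.** By (6) and Step 2, $p\ge\frac34(1-3h)\nu$. Taking $t=\frac34\max(1-3h,0)$ gives $\psi\ge t^2\nu$. By Step 2, it now suffices to show $1-3h+h^2\le D\nu$, where
$$D=4qh-\zeta h+2t^2=\tfrac52h-\tfrac{11}2h^2+2t^2\ge0.$$
Since $\nu\ge1$, it is enough to check that $D-(1-3h+h^2)\ge0$.

For $h\le1/3$ this difference equals $\big((1-5h)^2+4h^2\big)/8$. For $1/3\le h\le2/5$ it equals $-1+\frac{11}2h-\frac{13}2h^2$, which is concave and has endpoint values $1/9$ and $4/25$. ∎

We need a stable version of Lemma 4. The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) says the following. If $f,V\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $V=0$ implies $f=0$, then $f\le CV^\theta$ for some $C$ and $\theta\in(0,1]$.

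Apply it on the domain of Lemma 4. Let $V$ be the sum of the violations of (H1)–(H4), measuring the matrix inequality by its smallest eigenvalue. Let $f$ be the violation of (4). There are eight variables and no parameters, so $C$ and $\theta$ are universal. Thus:

> **(★)** If (H1)–(H4) hold up to additive errors $O(\varepsilon)$, then (4) holds up to $O(\varepsilon^\theta)$.

### A.2 Verifying the hypotheses

Let $W$ be a second-order critical point. Use Lemma 1 with unit vectors, and write $T=\sum_jb_jv_j^4$ with $\|v_j\|=1$. Let $e_1,\dots,e_r$ be the columns of $U(U^\top U)^{-1/2}$, where $U=(u_1,\dots,u_r)$. They are orthonormal and $\|e_i-u_i\|\lesssim\varepsilon$, so
$$T^*=\sum_ia_ie_i^4+O(\varepsilon).$$
Since $\|T\|\le1$, we have $b_j\le1$ and $\sum_jb_j=\sum_{i,k}T(e_i,e_i,e_k,e_k)\le r$.

Fix an axis $e=e_i$, and put $a=a_i$ and $\tau=T(e^4)$. For $k=1,2,3$, let $T_k$ be the restriction to $e^\perp$ of the order-$k$ tensor $T(e^{4-k})$. Define
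$$N_i=\|T(e)\|^2-\|T(e,e)\|^2=\|T_1\|^2+2\|T_2\|^2+\|T_3\|^2.$$
Criticality gives $\langle T(e),R(e)\rangle=0$, that is,
$$a\tau+O(\varepsilon)=\|T(e)\|^2=\tau^2+3\|T_1\|^2+3\|T_2\|^2+\|T_3\|^2.\tag{9}$$

Fix also a component $(b,v)=(b_j,v_j)$. After a sign change, $v=xe+sn$ with $x,s\ge0$ and a unit vector $n\perp e$. Set
$$\mu=T_1(n),\qquad\sigma=T_2(n,n),\qquad\omega=-T_3(n^3).$$
Then $g=aq-T(e,e,v,v)=R(v,v,e,e)+O(\varepsilon)$.

Up to $O(\varepsilon)$, (H1) is the equation $R(v^3,e)=0$. The matrix inequality in (H2) holds exactly, because $T(e,e)\succeq bq\,vv^\top$. The bound $\tau\le a+O(\varepsilon)$ follows from (9).

For (H3) and (H4), consider three directions in (3):

- $z^{(1)}$ moves only $v$, by $e-xv$;
- $z^{(2)}$ moves only $v$, by $v$;
- $z^{(3)}$ moves every $v_k$ by $\langle v_k,e\rangle e$.

For $z^{(3)}$, the tensor inside the norm in (3) is the symmetrized product of $T(e)$ and $e$. Using (2), (9) and $R(v^3)=0$, the matrix of $Q$ in these three directions is
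$$\begin{pmatrix}b^2h-3bg&0&bx(4aqh-6g)\\0&4b^2&4abq^2\\ bx(4aqh-6g)&4abq^2&4a\tau-6N_i\end{pmatrix}+O(\varepsilon).$$
The error in the top left entry is $O(b\varepsilon)$. This entry gives (H3) with that error.

Next take the direction $xz^{(1)}+\frac{q^3}4z^{(2)}-\frac{bq}{4a}z^{(3)}$. The condition $Q\ge0$ becomes
$$3bqg\Big(1-\frac{bq}a\Big)+\frac{b^2q^2}{4a^2}\Big(a^2-a\tau+\frac32N_i\Big)\le b^2q\Big(h-2q^2h+\frac{q(1-q^4)}4\Big)+O(\varepsilon).$$
The bracket on the right equals $h^2(6+2h-5h^2+h^3)/4$, which is at most $h^2(\frac32+\frac h2-h^2)$. On the left, $N_i\ge2\sigma^2$, and (9) gives
$$a^2-a\tau\ge a\tau-\tau^2\ge3\sigma^2-O(\varepsilon).$$
This proves (H4) up to $O(\varepsilon)$.

It follows that (4) holds with error $O(b\,\varepsilon^{\theta/2})$. For $b\ge\varepsilon^{\theta/2}$ this is a consequence of (★). For smaller $b$, the left side of (4) is at most $b^2+O(b\varepsilon)$ by (H3), and the right side is at least $-b^2$.

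### A.3 Summation

Keep the axis fixed and sum (4) over the components. By (9) and the identity $T_2=\sum_jb_jq_jh_j\,n_jn_j^\top$,
$$\sum_jb_jq_jg_j=a\tau-\|T(e,e)\|^2=N_i+O(\varepsilon),\qquad\sum_jb_jq_jh_j\sigma_j=\|T_2\|^2.$$
Let $t_j$ attain the maximum in $\Psi_j$, and put $Z=-\sum_jt_jb_jx_js_j\,n_j^3$. Use $|\langle n_j,n_k\rangle|^3\le\langle n_j,n_k\rangle^2$ and $2(t_jx_ks_k)(t_kx_js_j)\le t_j^2q_kh_k+t_k^2q_jh_j$ to get
$$\|Z\|^2\le\sum_{j,k}t_j^2b_jb_kq_kh_k\langle n_j,n_k\rangle^2=\sum_jt_j^2b_j\sigma_j.$$
Hence $\sum_j\Psi_j\le2\langle T_3,Z\rangle-\|Z\|^2\le\|T_3\|^2$.

The last two terms of (4) therefore sum to at most $4\|T_2\|^2+2\|T_3\|^2\le2N_i$. With $q_{ji}=\langle v_j,e_i\rangle^2$, we obtain
$$N_i\le\sum_jb_j^2\,(q_{ji}-2q_{ji}^2+q_{ji}^4)+O(\varepsilon^{\theta/2}).\tag{10}$$

Now sum over the axes. Put $N=\sum_iN_i$ and $\rho_j=1-\sum_iq_{ji}^2=\sum_{i\ne l}q_{ji}q_{jl}$. By Cauchy–Schwarz,
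$$\sum_i(q_{ji}-2q_{ji}^2+q_{ji}^4)=\rho_j^2-\sum_{i\ne l}q_{ji}^2q_{jl}^2\le(1-r^{-2})\rho_j^2.\tag{11}$$
On the other hand, let $G_{jk}=\langle v_j,v_k\rangle$ and $K_{jk}=\sum_iq_{ji}q_{ki}$. Then
$$N=\sum_{j,k}b_jb_kG_{jk}^2(G_{jk}^2-K_{jk})=\sum_{j,k}b_jb_k(G_{jk}^2-K_{jk})^2+\sum_{j,k}b_jb_kK_{jk}(G_{jk}^2-K_{jk}).$$
The matrices $(K_{jk})$ and $(G_{jk}^2-K_{jk})$ are the Gram matrices of the diagonal and off-diagonal parts of the $v_jv_j^\top$. So the last sum is nonnegative by the Schur product theorem. Keeping only the terms $j=k$ in the other sum gives $N\ge\sum_jb_j^2\rho_j^2$.

With (10) and (11), this yields $N\le(1-r^{-2})N+O(\varepsilon^{\theta/2})$, so $N\lesssim\varepsilon^{\theta/2}$.

Finally, $N=\sum_{i\ne k}\|T(e_i,e_k)\|^2$. For each off-diagonal entry of $T$, at least half of the orderings of its indices begin with two distinct indices. So the off-diagonal part of $T$ has squared norm at most $2N$. By (9), the diagonal entries satisfy $|\tau_i(a_i-\tau_i)|\le3N_i+O(\varepsilon)$. Lemma 2 follows with $F=\{i:\tau_i\ge a_i/2\}$ and $\alpha=\theta/4$. ∎

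## B Proof of Proposition 1

Let $W$ be a second-order critical point, and take $F$ from Lemma 2. Put
$$E=T-T_F^*,\qquad\eta=\|E\|\lesssim\varepsilon^\alpha,\qquad\text{so that}\qquad R=T^*_{F^c}-E.$$
Let $P^\perp$ be the orthogonal projection onto $\mathrm{span}(u_l:l\notin F)$, and let $P=I-P^\perp$. For all $\xi$,
$$\|P^\perp\xi\|^4\lesssim T^*_{F^c}(\xi^4)\le R(\xi^4)+\eta\|\xi\|^4.\tag{12}$$
Let $\tilde E=E(P\cdot,P\cdot,P\cdot,P\cdot)$ and $\tilde\eta=\|\tilde E\|\le\eta$. Let $\delta_1,\dots,\delta_r$ be the basis dual to $u_1,\dots,u_r$. Then $\delta_i=u_i+O(\varepsilon)$, and $P\delta_i=\delta_i$ for $i\in F$.

### B.1 Groups of components

By (12), each nonzero column has $\|P^\perp w_j\|\lesssim\eta^{1/4}\|w_j\|$. So any index $i$ maximizing $|\langle\delta_i,w_j\rangle|$ belongs to $F$. Assign $j$ to the group $C_i$ of one such index, and set
$$c_j=\langle\delta_i,w_j\rangle^4,\qquad y_j=w_j/\langle\delta_i,w_j\rangle=u_i+x_j.$$
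Then $\langle\delta_i,x_j\rangle=0$, $\|y_j\|\lesssim1$ and $\|P^\perp y_j\|\lesssim\eta^{1/4}$. Define $B_i=\sum_{j\in C_i}c_j$ and $M_i=\sum_{j\in C_i}c_jx_j$.

**Lemma 5.** *For each $i\in F$,*
$$\sum_{j\in C_i}c_j\|x_j\|^2+|B_i-a_i|+\|M_i\|\lesssim\eta,\qquad\sum_{j\in C_i}c_j\|Px_j\|^2+|B_i-a_i|+\|PM_i\|\lesssim\tilde\eta.$$
*In particular, $B_i\ge a_i/2$.*

*Proof.* For $k\ne i$,
$$\sum_{j\in C_i}c_j\langle\delta_k,x_j\rangle^2\le T(\delta_i,\delta_i,\delta_k,\delta_k)=E(\delta_i,\delta_i,\delta_k,\delta_k).$$
This is $\lesssim\eta$, and it is $\lesssim\tilde\eta$ if $k\in F$. Since $x_j=\sum_{k\ne i}\langle\delta_k,x_j\rangle u_k$ and $Pu_k=0$ for $k\notin F$, both second-moment bounds follow. Next expand
$$E=\sum_{i\in F}\big[(B_i-a_i)u_i^4+4u_i^3M_i\big]+O\Big(\sum_jc_j\|x_j\|^2\Big).$$
At $(\delta_i,\delta_i,\delta_i,\delta_k)$, the main term equals $B_i-a_i$ if $k=i$, and $\langle M_i,\delta_k\rangle$ otherwise. This gives the first bound. The same expansion for $\tilde E$, with all vectors projected by $P$ and with $k\in F$, gives the second. ∎

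**Lemma 6.** *If $j\ne k$ lie in one group and $\xi=y_j-y_k$, then $\|P^\perp\xi\|\lesssim\eta^{1/4}\|\xi\|$. In particular, $\|\xi\|\le2\|P\xi\|$.*

*Proof.* In (3), take $z_j=(y_j-2y_k)/c_j$ and $z_k=(2y_j-y_k)/c_k$. The tensor inside the norm is $\xi^3(y_j+y_k)$. Criticality gives $R(\xi^4)=6R(y_j,y_j,y_k,y_k)$, so $Q\ge0$ implies
$$2R(\xi^4)\,(c_j^{-1}+c_k^{-1})\le4\|\xi\|^6\|y_j+y_k\|^2.$$
By Lemma 5, $\min(c_j,c_k)\|\xi\|^2\lesssim\eta$. Hence $R(\xi^4)\lesssim\eta\|\xi\|^4$, and (12) finishes the proof. ∎

### B.2 The groups are tight

Let $\hat y_i=u_i+M_i/B_i$ be the mean of group $i$. Define the total spread
$$\Delta=\sum_{i\in F}\sum_{j\in C_i}c_j\|y_j-\hat y_i\|^2.$$

**Lemma 7.** $\Delta\lesssim\tilde\eta\lesssim\eta^{5/4}$.

*Proof.* Let $k(i)\in C_i$ minimize $\|Px_j\|$ over the group. By Lemmas 5 and 6,
$$\|Px_{k(i)}\|^2\lesssim\tilde\eta,\qquad\|y_j-y_{k(i)}\|\le4\|Px_j\|\quad(j\in C_i).\tag{13}$$
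The mean minimizes the weighted sum of squared distances, so $\Delta\lesssim\tilde\eta$.

Let $f(y)=\tilde E(y^4)$. This polynomial depends only on $Py$. Since $PT^*_{F^c}(y^3)=0$ for all $y$, criticality gives $PE(y_j^3)=0$. Therefore
$$\nabla f(y_j)=\Gamma(y_j),\qquad\text{where}\quad\Gamma(y)=4P\big[E((Py)^3)-E(y^3)\big].$$
When we expand $y=Py+P^\perp y$, every term of $\Gamma$ contains a factor $P^\perp y$. The bound $\|P^\perp y_j\|\lesssim\eta^{1/4}$, Lemma 6 and (13) then give
$$\|\nabla f(y_j)\|\lesssim\eta^{5/4},\qquad\|\nabla f(y_j)-\nabla f(y_{k(i)})\|\lesssim\eta^{5/4}\|Px_j\|\quad(j\in C_i).\tag{14}$$

Put $\gamma=\eta^{5/4}+\tilde\eta^{3/2}$. Comparing $u_i$ with $y_{k(i)}$ by (13) gives $\|\nabla f(u_i)\|\lesssim\gamma$. By Euler's identity, $|f(u_i)|$ and $|f(y_j)|$ are also $\lesssim\gamma$. For $j\in C_i$, write
$$f(y_j)-f(u_i)=\tfrac12\langle\nabla f(y_j)+\nabla f(u_i),Px_j\rangle+\mathrm{err}_j.$$
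The trapezoid rule gives $|\mathrm{err}_j|\lesssim\tilde\eta\|Px_j\|^3$, and the bounds just proved give $|\mathrm{err}_j|\lesssim\gamma$. Interpolating, $|\mathrm{err}_j|\lesssim\tilde\eta^{2/3}\gamma^{1/3}\|Px_j\|^2$. By (14) and Lemma 5,
$$\sum_{j\in C_i}c_j\langle\nabla f(y_j)+\nabla f(u_i),Px_j\rangle=\langle\nabla f(y_{k(i)})+\nabla f(u_i),PM_i\rangle+O(\gamma\tilde\eta)=O(\gamma\tilde\eta).$$
Consequently,
$$\tilde\eta^2=\langle\tilde E,E\rangle=\sum_{i\in F}\Big[(B_i-a_i)f(u_i)+\sum_{j\in C_i}c_j\big(f(y_j)-f(u_i)\big)\Big]\lesssim\gamma\tilde\eta+\gamma^{1/3}\tilde\eta^{5/3}.$$
Thus $\tilde\eta\lesssim\gamma$. Since $\tilde\eta$ is small, the term $\tilde\eta^{3/2}$ in $\gamma$ can be absorbed. ∎

### B.3 The residual to leading order

For $i\in F$, define
$$p_i=\sum_{l\notin F}a_l\varepsilon_{il}^3u_l,\qquad\pi_i=\langle p_i,u_i\rangle=\sum_{l\notin F}a_l\varepsilon_{il}^4,\qquad\ell_i=4p_i-3\pi_iu_i,$$
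and let $E_0=\sum_{i\in F}u_i^3\ell_i$.

**Lemma 8.** *We have $\eta\lesssim\|E_0\|\lesssim\varepsilon^3$, $\ \Delta\lesssim\varepsilon^{15/4}$, and $E=E_0+O(\Delta+\varepsilon^5)$.*

*Proof.* Put $\ell_i'=(B_i-a_i)u_i+4M_i=O(\eta)$ and $\chi=\Delta+\eta^2+\varepsilon^2\eta$. When we expand each group around its mean, the linear terms cancel. So
$$E=\sum_{i\in F}u_i^3\ell_i'+O(\Delta+\eta^2),\qquad0=\sum_{j\in C_i}c_jR(y_j^3)=B_iR(\hat y_i^3)+O(\Delta).$$
The two parts of $R(\hat y_i^3)$ are
$$T^*_{F^c}(\hat y_i^3)=p_i+O(\chi),\qquad E(\hat y_i^3)=\tfrac14\big(\ell_i'+3\langle\ell_i',u_i\rangle u_i\big)+O(\chi).$$
Here each term $u_k^3\ell_k'$ with $k\ne i$ contributes $O(\varepsilon^2\eta)$ at $u_i^3$. Equating the two parts and solving gives $\ell_i'=\ell_i+O(\chi)$. Hence $E=E_0+O(\chi)$.

By Lemma 7, $\chi\lesssim\eta^{5/4}+\varepsilon^2\eta$, so this error has norm at most $\eta/2$. Therefore $\eta\le2\|E_0\|\lesssim\varepsilon^3$, and the other two bounds follow. ∎

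If $F=[r]$, then $E_0=0$, so $T=T^*$. For the rest of this appendix, assume $F\ne[r]$.

### B.4 Proof of (a), (b) and (c)

**Part (a).** Suppose some group $C_i$ contains two indices $j\ne k$. Fix $l\notin F$ and put $z=\delta_l-\operatorname{sign}(\varepsilon_{il})\,\delta_i$. We use the identity
$$(u^3\ell)(y,y,z,z)=\tfrac12\langle u,y\rangle^2\langle u,z\rangle\langle\ell,z\rangle+\tfrac12\langle u,y\rangle\langle u,z\rangle^2\langle\ell,y\rangle.\tag{15}$$
Only the $i$-th term of $E_0$ contributes, since $z\perp u_{i'}$ for all other $i'\in F$. For $y\in\{y_j,y_k\}$,
$$\langle u_i,y\rangle=1+O(\varepsilon),\qquad\langle\ell_i,z\rangle=4a_l\varepsilon_{il}^3+O(\varepsilon^4),\qquad|\langle\ell_i,y\rangle|\lesssim\varepsilon^3\|P^\perp y\|+\varepsilon^4\lesssim\varepsilon^{15/4}.$$
Since $T^*_{F^c}(y,y,z,z)\ge0$, Lemma 8 and Assumption 1 give
$$R(y,y,z,z)\ge-E(y,y,z,z)=2a_l|\varepsilon_{il}|^3+O(\varepsilon^{15/4})\ge a_l\,\varepsilon^{18/5}.$$
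Now take $z_j=z/c_j$ and $z_k=-z/c_k$ in (3). The condition $Q\ge0$ gives
$$\varepsilon^{18/5}(c_j^{-1}+c_k^{-1})\lesssim\|y_j-y_k\|^2.$$
So $\varepsilon^{18/5}\lesssim\min(c_j,c_k)\|y_j-y_k\|^2\lesssim\Delta\lesssim\varepsilon^{15/4}$. This is false for large $C_0$, because $18/5<15/4$.

Each group therefore has exactly one member, and $\Delta=0$. The corresponding column is $\pm B_i^{1/4}\hat y_i=\pm a_i^{1/4}u_i+O(\varepsilon^3)$.

**Part (b).** We have $\langle\hat y_i,\hat y_k\rangle=O(\varepsilon)$ for $i\ne k$, and $R(\hat y_i,\hat y_i)=O(\varepsilon^2)$. By (2) and (3),
$$Q(z)\ge\sum_{i\in F}\big(a_i^2-O(\varepsilon^2)\big)\|z_i\|^2,$$
which is positive for $z\ne0$.

**Part (c).** Let $\|w\|=1$ and $t_i=\langle u_i,w\rangle$, so that $\sum_it_i^2\ge1/2$. Since $\Delta=0$, Lemma 8 gives $E=E_0+O(\varepsilon^5)$. Summing (15) over $z$ in an orthonormal basis gives
$$\operatorname{tr}R(w,w)=\sum_{l\notin F}a_lt_l^2-2\sum_{i\in F}\sum_{l\notin F}a_l\varepsilon_{il}^3t_it_l+\sum_{i\in F}\pi_it_i^2+O(\varepsilon^5).$$
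Use $2|\varepsilon_{il}^3t_it_l|\le t_l^2/(2r)+2r\varepsilon^6$ and $\pi_i\ge\varepsilon^{24/5}/\kappa$. Then
$$\operatorname{tr}R(w,w)\ge\frac12\sum_{l\notin F}a_lt_l^2+\sum_{i\in F}\pi_it_i^2-O(\varepsilon^5)\ge\frac{\varepsilon^{24/5}}{2\kappa}-O(\varepsilon^5)>0.$$
This completes the proof of Proposition 1. ∎

## C Proofs of Lemma 3 and Theorem 1

### C.1 Proof of Lemma 3

In this subsection, constants may depend on all parameters.

Let $W^*$ be a partial fit. Write $W=(X,Y)$, where $X$ collects the columns that are nonzero at $W^*$ and $Y$ collects the rest. Since $m\ge r>|F|$, the block $Y$ is not empty. By Proposition 1(b), $\nabla^2L(W^*)=\mathrm{diag}(H,0)$ with $H\succeq\lambda I$ for some $\lambda>0$. If $X$ is empty, take $\lambda=1$.

Let $\Theta$ be any linear map from $Y$-space to $X$-space with operator norm at most $1$. Near $W^*$ we have $\nabla^2_{YX}L=O(\|Y\|^3)$, and hence
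$$-\operatorname{tr}\big(\nabla^2_{YY}L+\nabla^2_{YX}L\,\Theta\big)=12\sum_{w_j\in Y}\operatorname{tr}R(w_j,w_j)+O(\|Y\|^3),\tag{16}$$
where $R$ is the residual at $W$. By Proposition 1(c) and continuity, the sum is at least a positive constant times $\|Y\|^2$. So we can choose a ball $\mathcal B$ around $W^*$ on which (16) is nonnegative for all such $\Theta$, and on which $\|\nabla^2L-\nabla^2L(W^*)\|_{\mathrm{op}}\le\lambda/4$.

**An invariant cone.** Let $D=(D_X,D_Y)$ be the difference of two trajectories in $\mathcal B$, or a solution of the linearized flow along one. Then $\dot D=-(\mathrm{diag}(H,0)+K(t))D$ with $\|K(t)\|_{\mathrm{op}}\le\lambda/4$. For $\phi=\|D_X\|^2-\|D_Y\|^2$, this gives
$$\dot\phi\le-2\lambda\|D_X\|^2+\tfrac\lambda2\|D\|^2\le-\tfrac\lambda2\phi.$$
So $D_X(0)=0$ implies $\|D_X(t)\|\le\|D_Y(t)\|$ for all $t\ge0$.

**Volume does not shrink.** Let $\mathcal Z$ be the Borel set of points whose trajectories stay in $\mathcal B$ and converge to $W^*$. Fix $X_0$, let $\mathcal A=\{Y_0:(X_0,Y_0)\in\mathcal Z\}$, and let $\Phi_t(Y_0)=Y(t)$.

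If $D_X(0)=0$ and $D_Y(t)=0$, the cone bound gives $D(t)=0$, and hence $D(0)=0$. So $\Phi_t$ is injective on $\mathcal A$, and its derivative $J_t$ is invertible there. The cone bound also gives $\partial X(t)/\partial Y_0=\Theta_tJ_t$ with $\|\Theta_t\|_{\mathrm{op}}\le1$. Therefore
$$\dot J_t=-\big(\nabla^2_{YY}L+\nabla^2_{YX}L\,\Theta_t\big)J_t.$$
By Liouville's formula and (16), $\det J_t\ge1$ on $\mathcal A$.

Suppose $\mathcal A$ has positive measure. By Egorov's theorem, $\Phi_n\to0$ uniformly on a subset $\mathcal A'$ of positive measure, as $n\to\infty$ through the integers. But $\mathrm{vol}\,\Phi_n(\mathcal A')\ge\mathrm{vol}\,\mathcal A'$ for all $n$, a contradiction. So $\mathcal A$ is null, and $\mathcal Z$ is null by Fubini's theorem.

Every trajectory that converges to $W^*$ lies in $\mathcal Z$ at some integer time. The time-$n$ maps of the flow are local diffeomorphisms, so the preimages of $\mathcal Z$ under them are null. ∎

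### C.2 Proof of Theorem 1

**Part 1.** A local minimum lies in $S^m$ by Lemma 1, and it is a second-order critical point there. Suppose $T\ne T^*$. By Proposition 1, it is a partial fit. It has a zero column, since $m\ge r>|F|$. For $l\notin F$ we have $R(u_l^4)\ge a_l-O(\varepsilon^3)>0$. Replacing the zero column by $tu_l$ changes the loss by $-t^4R(u_l^4)+t^8/2$, which is negative for small $t\neq0$. This is a contradiction.

**Part 2.** The loss is coercive, because $\|T\|^2\ge\sum_j\|w_j\|^8$. So all trajectories exist for all $t\ge0$ and are bounded. A bounded gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984).

We use the following theorem of Lee et al. (2019). For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set. Apply it to the time-one map of the flow, whose derivative at a critical point is $\exp(-\nabla^2L)$. It shows that almost every trajectory converges to a second-order critical point.

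By Proposition 1, this limit either has $T=T^*$ or is a partial fit. By Proposition 1(b), the nonzero columns of a partial fit form a nondegenerate, hence isolated, critical point of the loss of width $|F|$. So there are only countably many partial fits. By Lemma 3, they together attract a null set.

**Part 3.** If $T=T^*$, then $W$ is critical and its columns lie in $S$. For $i\ne k$,
$$\sum_j\langle w_j,\delta_i\rangle^2\langle w_j,\delta_k\rangle^2=T^*(\delta_i,\delta_i,\delta_k,\delta_k)=0.$$
So each column is a multiple of a single $u_i$. Also $\sum_j\langle w_j,\delta_i\rangle^4=a_i>0$ for every $i$. When $m=r$, each $u_i$ therefore receives exactly one column, which equals $\pm a_i^{1/4}u_i$. ∎
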